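\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\usepackage[shortlabels]{enumitem}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\clL}{\mathcal{L}}
\newcommand{\clV}{\mathcal{V}}
\newcommand{\qdist}{\mathrm{qdist}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\hist}{\mathrm{hist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\wit}{\mathsf{wit}}
\newcommand{\RQD}{\textsc{RobustQDist}}
\newcommand{\NQD}{\textsc{NearQDist}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
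\newtheorem{problem}{Problem}

\title{On the EXP-completeness of the robust minimum distance problem of quantum codes given by circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum distance problem for quantum codes that are given by an encoding circuit and need not be stabilizer codes. An arbitrarily small perturbation can destroy the exact distance of such a code. We therefore consider its robust distance: the least $t$ for which some linear combination of Pauli errors of weight at most $t$, with operator norm at most $1$, violates the Knill--Laflamme conditions by more than a constant. For stabilizer codes this is the usual distance, and the problem is NP-complete. We show that in general the problem is EXP-complete, even for one logical qubit, and even if the robust distance of an $n$-qubit code is only approximated within a factor $n^c$, for some constant $c>0$. Hence it has no deterministic polynomial-time algorithm, unconditionally. In terms of the usual distance, it is EXP-hard to tell whether a given code is exponentially close to a code of linear distance or far from every code of distance above $n^{1-c}$. Our main tool is a construction of statistically private secret sharing schemes that can be made perfectly private by a small change exactly when an exponential-time computation accepts.
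\end{abstract}

\section{Introduction}
Quantum error correction began with the codes of Shor~\cite{Sho95}, Calderbank and Shor~\cite{CS96}, and Steane~\cite{Ste96}, which Gottesman~\cite{Got97} brought together in the stabilizer formalism. The theory is not confined to that formalism. The conditions of Knill and Laflamme~\cite{KL97} assign a distance to every subspace. Codeword stabilized (CWS) codes~\cite{CSSZ09} include non-additive codes, and approximate codes can perform tasks that exact codes cannot~\cite{LNCY97,CGS05}. The description common to all efficiently encodable codes is the encoding circuit.

\paragraph{Hardness of the minimum distance problem}
For classical linear codes, the minimum distance problem is NP-complete~\cite{Var97} and hard to approximate~\cite{DMS03}. For quantum codes, hardness was first established for decoding~\cite{HL11,IP15}. Kapshikar and Kundu~\cite{KK23} then used CWS codes on $4$-cycle free graphs to prove that the distance problem of stabilizer codes is NP-complete, and hard to approximate within constant factors or an additive term of order $\sqrt n$. Grigorescu, Jha and Samperton~\cite{GJS25} gave another proof and treated graph states. Recently Ostrovsky~\cite{Ost26} and Kapshikar~\cite{Kap26} obtained additive gaps linear in $n$.

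These results concern stabilizer codes, where a light logical Pauli operator is a short proof of small distance, so they cannot go beyond NP. Classically, linearity plays no role in this upper bound. For any encoding circuit, two messages with nearby encodings prove that the distance is small. We ask what happens to the quantum problem when the stabilizer structure is dropped.

Here one must decide how to treat precision. Codes form a continuum, and an arbitrarily small error in the encoder can reduce the exact distance to $1$. There are two direct remedies. One is to allow a tolerance in the Knill--Laflamme conditions, for all errors of norm at most $1$ in the span of the low-weight Pauli operators. This gives what we call the \emph{robust distance}. The other is to keep the usual distance and ask whether the given code is close to a code of large distance. For stabilizer codes, both give back the problem of~\cite{KK23}. Approximate Knill--Laflamme conditions have been studied by B\'eny and Oreshkov~\cite{BO10}. Elimelech, Albert and Barg~\cite{EAB26} relate approximate correction of erasures to that of general errors, with a loss that can grow with $n$. We know of no earlier work on the complexity of either of our two problems beyond the stabilizer case.

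One might expect these problems to lie in PSPACE. Distinguishing states or channels given by circuits does~\cite{Wat02,RW05,JJUW11}, and so does checking the Knill--Laflamme conditions on one set of $t$ qubits at a time. However, a combination of exponentially many local errors, with exponentially large coefficients, can have norm $1$ because of cancellations. It can then turn tiny local violations into a large one. We show that the existence of such cancellations can encode any exponential-time computation.

\subsection{Our results and proof overview}
Informally, our main result is the following.

\begin{theorem}\label{thm:intro}
For $n$-qubit codes given by encoding circuits, the robust minimum distance problem is EXP-complete. There is a constant $c>0$ such that this remains true for one logical qubit, and for approximation within a factor $n^c$ or an additive term $cn$. It is also EXP-hard to decide whether such a code is $2^{-n^c}$-close to a code of exact distance greater than $cn$, or at least $1/2$-far from every code of exact distance greater than $n^{1-c}$.
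\end{theorem}

Closeness refers to the operator norm of the difference of the encoding isometries. The reductions are deterministic and many-one. By the time hierarchy theorem, these problems require deterministic time $2^{n^{\Omega(1)}}$, with no complexity assumption. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, they do not have quantum interactive proofs either. The tolerance and the linear combinations of errors are both needed, since without either of them the robust distance problem is in PSPACE (Section~\ref{sec:other}).

As in~\cite{KK23}, we place the hardness in a classical object and then protect it against the remaining quantum errors. Our classical object is a pair of distributions, which can be viewed as a scheme for sharing one secret bit. Say that a real function on strings has \emph{degree} at most $t$ if it is a sum of functions that each depend on at most $t$ coordinates.

\begin{lemma}\label{lem:main}
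Let $\mathsf L$ be a language in EXP. Given a string $z$ and an integer $T\ge\max\{|z|,4\}$, one can compute in time $\poly(T)$ an integer $w\geq 1$ and circuits sampling two distributions $\mu_0,\mu_1$ on $\Gamma^N$, where $\Gamma=\{0,1\}^{\poly(T)}$, $h=Tw$ and $N=22h$, with the following properties.
\begin{enumerate}[(i)]
\item On any $h$ coordinates, the marginals of $\mu_0$ and $\mu_1$ differ by at most $2^{-T}$ in $\ell_1$ norm.
\item If $z\in\mathsf L$, there are non-negative measures $\Delta_0,\Delta_1$ of equal total mass at most $2^{-T}$ such that $\mu_0+\Delta_0$ and $\mu_1+\Delta_1$ have identical marginals on any $h$ coordinates.
\item If $z\notin\mathsf L$, there is a function $p:\Gamma^N\to[-1,1]$ of degree at most $48w$ that equals $(-1)^b$ on the support of $\mu_b$, for $b=0,1$.
\end{enumerate}
\end{lemma}

The proof has three steps. First, we turn the computation into an exponentially large system of short linear forms with a distinguished variable $u$. If the computation accepts, $u$ is a combination of the forms with controlled coefficients. If it rejects, all the forms can be made extremely small while $u=1$. This step follows a computation through low-degree extensions~\cite{BFL91}, and is inspired by the no-signaling proofs for EXP of Kalai, Raz and Rothblum~\cite{KRR14}.

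Second, we share $(-1)^bu$ additively over the integers. Such sharing is private only up to a small error; compare~\cite{CK93}. The sum of the shares has degree $1$ and reveals the secret, but it is huge on most strings. We build from the linear forms a set $X$ of strings. In the rejecting case, the sum extends to a function of degree $1$ bounded on $X$. In the accepting case, symmetrization~\cite{MP69,Amb05} shows that no function of degree $T$ bounded on $X$ sees the secret.

Third, we replace boundedness on $X$ by boundedness everywhere. We attach a proof of membership in $X$ that can be tested in low degree, but reveals nothing further even in much higher degree. This is a perfect zero-knowledge proof of proximity in the spirit of~\cite{IKOS07,IW14}, built from standard verifiable secret sharing~\cite{Sha79,BGW88,CDM00}. Its role resembles that of cheat sheets in query complexity~\cite{ABK16}. That bounded polynomials can be far stronger than quantum query algorithms was shown by Ambainis and Belovs~\cite{AB23}. Approximate and exact local indistinguishability have been compared quantitatively in~\cite{AGM03,BW17}.

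Finally, we purify $\mu_0$ and $\mu_1$ and encode every register in a good stabilizer code. The function in (iii) becomes a logical operator, and the measures in (ii) give a nearby exact code.

\subsubsection*{Organization of the paper}
Section~\ref{sec:prelim} contains definitions and the statements of the problems. Lemma~\ref{lem:main} is proved in Section~\ref{sec:sharing}, with three claims deferred to the appendix. Section~\ref{sec:hardness} gives the formal version of Theorem~\ref{thm:intro} and its proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Classical tools}
A sampler is a Boolean circuit with uniformly random input bits. We use fields $\bbF_{2^\nu}$, which can be constructed deterministically in time $\poly(\nu)$~\cite{Sho90}. The following duality is standard (see~\cite{BIVW16}); we include the proof because we need it on a subset of a product.

\begin{fact}\label{fc:dual}
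Let $\Sigma$ be finite and let $\nu_0,\nu_1$ be distributions on $X\subseteq\Sigma^\ell$. Suppose that $|\bbE_{\nu_0}p-\bbE_{\nu_1}p|\le\eta$ for every $p$ of degree at most $T$ with $|p|\le1$ on $X$. Then there are non-negative measures $\Delta_0,\Delta_1$ on $X$, of equal total mass at most $\eta$, such that $\nu_0+\Delta_0$ and $\nu_1+\Delta_1$ have identical marginals on any $T$ coordinates.
\end{fact}
\begin{proof}
The functional $p\mapsto\bbE_{\nu_0}p-\bbE_{\nu_1}p$ has norm at most $\eta$ on the subspace of $\ell_\infty(X)$ formed by the restrictions of functions of degree at most $T$. By the Hahn--Banach theorem, it agrees there with a signed measure $\Delta$ on $X$ with $\|\Delta\|_1\le\eta$. Write $\Delta=\Delta_1-\Delta_0$ in terms of its positive and negative parts. Then $\nu_0+\Delta_0$ and $\nu_1+\Delta_1$ agree on all functions of $T$ coordinates, including the constant function $1$.
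\end{proof}

A \emph{succinct circuit} $z$ is a Boolean circuit with $m\ge1$ inputs that describes a circuit with $2^m$ gates. On input $i\in\{0,\dots,2^m-1\}$, it says that gate $i$ is the constant $0$, the constant $1$, or the NAND of two gates $j,j'<i$. Malformed outputs are read as the constant $0$. We write $\val_i$ for the value of gate $i$ and $\val(z)$ for the value of the last gate.

\begin{fact}[\cite{PY86}; {\cite[Chapter 20]{Pap94}}]\label{fc:exp}
Deciding whether $\val(z)=1$ is EXP-complete under polynomial-time many-one reductions.
\end{fact}

\subsection{Quantum codes}
A code with $k\ge1$ logical and $n$ physical qubits is an isometry $V:(\bbC^2)^{\otimes k}\to(\bbC^2)^{\otimes n}$, with codewords $\ket{\psi_i}=V\ket i$. An \emph{encoding circuit} is a circuit $U$ of Hadamard, phase, CNOT and Toffoli gates with $V\ket i=U\ket{i,0^{n-k}}$. Without Toffoli gates, $U$ is a Clifford circuit and $V$ is a stabilizer code. Clifford encoders and stabilizer generators can be converted into each other in polynomial time~\cite{Got97}.

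Let $\clE_t$ be the complex span of the Pauli operators of weight at most $t$. It contains every operator acting on at most $t$ qubits. For an operator $E$, put
\[
\dev_V(E)=\max_{i,j}\big|\bra{\psi_i}E\ket{\psi_j}-\delta_{ij}\bra{\psi_0}E\ket{\psi_0}\big|.
\]
The Knill--Laflamme condition for detecting $E$ is $\dev_V(E)=0$. The distance $\qdist(V)$ is the least $t$ for which it fails for some $E\in\clE_t$.

\begin{definition}
The \emph{robust distance} $\qdist_\eps(V)$ is the least $t$ for which some $E\in\clE_t$ with operator norm $\|E\|\le1$ has $\dev_V(E)>\eps$.
\end{definition}

Thus $\qdist_0=\qdist$, and $\qdist_\eps$ is non-decreasing in $\eps$.

\begin{claim}\label{clm:basic}
\begin{enumerate}[(i)]
\item If $\|V-V'\|\le\eta$ and $\|E\|\le1$, then $|\dev_V(E)-\dev_{V'}(E)|\le4\eta$.
\item If $V$ is given by a Clifford circuit, then some Pauli operator $E$ of weight $\qdist(V)$ has $\dev_V(E)\ge1$. Hence $\qdist_\eps(V)=\qdist(V)$ for $0\le\eps<1$.
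\end{enumerate}
\end{claim}
\begin{proof}
Each matrix element changes by at most $2\eta$, which gives (i). For (ii), take an undetected Pauli operator $E$ of least weight. Then $V^\dagger EV$ is a non-identity Pauli operator up to a phase. It has an off-diagonal entry of modulus $1$, or two diagonal entries at distance $2$, one of which is the first.
\end{proof}

We use polynomial-time constructible, asymptotically good stabilizer codes in the following form. It is obtained by taking a somewhat larger code, fixing the surplus logical qubits to $\ket0$, and appending idle qubits.

\begin{fact}[\cite{ALT01,Got97}]\label{fc:good}
There is an integer $C$ such that, for every $k$, one can construct in time $\poly(k)$ a Clifford circuit that encodes $k$ qubits into $Ck$ qubits with distance greater than $k$.
\end{fact}

\subsection{The minimum distance problem}

\begin{problem}[Robust quantum minimum distance problem, $\RQD$]
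\leavevmode

\begin{tabular}{ll}
\textsc{Instance:} & An encoding circuit for a code $V$, and an integer $t>0$.\\
\textsc{Yes:} & $\qdist_{2/3}(V)\le t$.\\
\textsc{No:} & $\qdist_{1/3}(V)>t$.
\end{tabular}
\end{problem}

\begin{problem}[Distance of nearby codes, $\NQD$]
\leavevmode

\begin{tabular}{ll}
\textsc{Instance:} & An encoding circuit for a code $V$, and an integer $t>0$.\\
\textsc{Yes:} & Every code $V'$ with $\|V-V'\|\le1/5$ has $\qdist(V')\le t$.\\
\textsc{No:} & Some code $V'$ with $\|V-V'\|\le1/10$ has $\qdist(V')>t$.
\end{tabular}
\end{problem}

The code $V'$ is an arbitrary isometry and need not have a small circuit. In the version of either problem with multiplicative gap $\gamma$ or additive gap $g$, the bound $t$ in the \textsc{No} case is replaced by $\gamma t$ or $t+g$. By Claim~\ref{clm:basic}, both problems, restricted to Clifford circuits, ask whether $\qdist(V)\le t$.

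\begin{fact}[\cite{KK23}]
Deciding whether a stabilizer code has distance at most $t$ is NP-complete.
\end{fact}

\section{Hardness of making a secret sharing scheme perfect}\label{sec:sharing}
In this section we prove Lemma~\ref{lem:main}. Each of the three steps in the overview is a lemma. The important feature of the first is that the bound in (a) does not depend on the precision $\sigma$.

\begin{lemma}\label{lem:forms}
Let $z$ be a succinct circuit describing $2^m$ gates, and let $\sigma\ge1$ be an integer. There are a set $\clV$ of variables, a variable $u\in\clV$, and a set $\clL$ of real linear forms, each written as a sum of at most four terms $\pm v$ with $v\in\clV$, such that the following hold. Variables have names of length $\poly(|z|,\sigma)$, membership in $\clV$ and $\clL$ is decidable in time $\poly(|z|,\sigma)$, and:
\begin{enumerate}[(a)]
\item If $\val(z)=1$, then $u=\sum_{\varphi\in\clL}\kappa_\varphi\varphi$ for real coefficients with $\sum_\varphi|\kappa_\varphi|\le2^{m+1}$.
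\item If $\val(z)=0$, there is an assignment $f:\clV\to\bbR$ with $f(u)=1$, $|f|\le2^{\sigma+m+3}$, and $|\varphi(f)|\le2^{-\sigma}$ for all $\varphi\in\clL$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bbF$ have $2^{\sigma+m+2}$ elements and let $H=\bbF\setminus\{0,1\}$, so that $2m/|H|\le2^{-\sigma}$. Order $H$ lexicographically, and let $\zeta'$ be the cyclic successor of $\zeta\in H$. Put $L=2^m$ and identify the gates with the points of $\{0,1\}^m\subset\bbF^m$. Let $\chi_i$ be the multilinear polynomial that is $1$ at gate $i$ and $0$ at the other gates. The state of the computation before gate $i$ is
\[
P_i=\sum_{j<i}\val_j\,\chi_j\qquad(0\le i\le L).
\]
For $i<L$, let $j_i,j_i'$ be the inputs of gate $i$, both taken to be $0$ for a constant gate. Let $G_i(a,a')$ be $0$, $1$ or $1-aa'$, according to the type of the gate. Put $j_L=j_L'=L-1$.

An \emph{$i$-view} is a pair $\omega=(\gamma,g)$, where $\gamma$ is a curve
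\[
\gamma(\zeta)=(1-\zeta)j_i+\zeta j_i'+\zeta(\zeta-1)y\qquad(y\in\bbF^m),
\]
and $g$ is a univariate polynomial over $\bbF$ of degree at most $2m$. For $i=L$ we also require $g(0)=1$. The view is \emph{correct} if $g=P_i\circ\gamma$. For $i<L$, define
\[
g^+=g+G_i(g(0),g(1))\cdot(\chi_i\circ\gamma).
\]
Then
\begin{equation}\label{eq:step}
g=P_i\circ\gamma\iff g^+=P_{i+1}\circ\gamma.
\end{equation}
The forward implication holds because $G_i(P_i(j_i),P_i(j_i'))=\val_i$. The converse follows because $g\mapsto g^+$ is injective. This is clear for a constant gate. For a NAND gate, $\chi_i$ vanishes at $j_i$ and $j_i'$, so $g^+$ agrees with $g$ at $0$ and $1$, and therefore determines $g$.

The variables are $u$, the symbols $[i,x,a]$ with $0\le i\le L$, $x\in\bbF^m$, $a\in\bbF$, and the symbols $\langle i,\omega,\zeta\rangle$ with $\omega$ an $i$-view and $\zeta\in H$. Write
\[
d_{i,\omega,\zeta}=[i,\gamma(\zeta),g(\zeta)]-[i+1,\gamma(\zeta),g^+(\zeta)],
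\]
omitting the second term when $i=L$. The set $\clL$ consists of the forms
\[
\varphi_x=u-[0,x,0],\qquad
\varphi_{i,\omega,\zeta}=d_{i,\omega,\zeta}+\langle i,\omega,\zeta\rangle-\langle i,\omega,\zeta'\rangle.
\]
Their definition does not involve the $P_i$, and they can be recognized in polynomial time.

For (a), let $\Phi_i$ be the average of the variables $[i,x,P_i(x)]$ over $x\in\bbF^m$, and let $\Phi_{L+1}=0$. The average of the forms $\varphi_x$ is $u-\Phi_0$. For each $i\le L$, every $y$ gives one correct $i$-view; for $i=L$ this uses $\val(z)=1$. If $y$ is uniform and $\zeta\in H$, then $\gamma(\zeta)$ is uniform. The last two terms of $\varphi_{i,\omega,\zeta}$ cancel when summed over $\zeta$. So, by~\eqref{eq:step}, the average of $\varphi_{i,\omega,\zeta}$ over the correct $i$-views and all $\zeta\in H$ is $\Phi_i-\Phi_{i+1}$. These $L+2\le2^{m+1}$ averages add up to $u$.

For (b), set $f(u)=1$. Let $f([i,x,a])$ be $1$ if $a=P_i(x)$ and $0$ otherwise. Then $\varphi_x(f)=0$. Fix an $i$-view $\omega$, and let $\bar d$ be the mean of $d_{i,\omega,\zeta}(f)$ over $\zeta\in H$. If $\omega$ is correct, then $i<L$ because $\val(z)=0$, and $\bar d=0$ by~\eqref{eq:step}. Otherwise, again by~\eqref{eq:step}, each variable in $d_{i,\omega,\zeta}$ takes the value $1$ for at most $2m$ values of $\zeta$. In both cases $|\bar d|\le2m/|H|\le2^{-\sigma}$. Starting from $0$ at one point of $H$, define
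\[
f(\langle i,\omega,\zeta'\rangle)=f(\langle i,\omega,\zeta\rangle)+d_{i,\omega,\zeta}(f)-\bar d.
\]
The increments sum to zero, so this is consistent around the cycle. The values are at most $2|H|$ in modulus, and $\varphi_{i,\omega,\zeta}(f)=\bar d$.
\end{proof}

We say that a circuit $W$ \emph{verifies} a set $X$ if $X$ consists of the strings $s$ such that $W$ accepts $(s,\wit)$ for some witness $\wit$.

\begin{lemma}\label{lem:promise}
Given a succinct circuit $z$ and $T\ge1$, put $\ell=4T$. In time $\poly(|z|,T)$ one can construct an integer $1\le\lambda\le\poly(|z|,T)$, a circuit verifying a set $X\subseteq\Sigma^\ell$, where $\Sigma$ is a set of bit strings of equal length, and samplers for distributions $\nu_0,\nu_1$ on $X$ that also output witnesses, such that:
\begin{enumerate}[(a)]
\item On any $T$ coordinates, the marginals of $\nu_0,\nu_1$ differ by at most $2^{-T}$ in $\ell_1$ norm.
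\item If $\val(z)=1$, then $|\bbE_{\nu_0}p-\bbE_{\nu_1}p|\le2^{-T}$ for every $p$ of degree at most $T$ with $|p|\le1$ on $X$.
\item If $\val(z)=0$, there is $F:\Sigma\to\bbR$ with $\ell|F|\le2^\lambda$ such that $\sum_iF(s_i)$ lies in $[-1,1]$ on $X$ and equals $(-1)^b$ on the support of $\nu_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B=5\ell\,2^{m+1}$ and $A=2(2B)^T$. Let $M$ be the least power of two with $M\ge2^{\ell+T+3}A$, and let $R=\ell M$. Apply Lemma~\ref{lem:forms} with $\sigma=\lceil\log_2(RT)\rceil$, which is $\poly(|z|,T)$.

The alphabet $\Sigma$ consists of a blank $\bot$ and the pairs $(r,v)$, where $v\in\clV$ and $r$ is an integer with $|r|\le R$. A \emph{row} is one of the following tuples, for any such $r$:
\begin{itemize}
\item $((\epsilon_jr,v_j))_j$, where $\varphi=\sum_j\epsilon_jv_j$ is a form in $\clL$ with signs $\epsilon_j=\pm1$;
\item $((r,v),(-r,v))$, where $v\in\clV$.
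\end{itemize}
Let $X=X_1\cup X_2$. The set $X_1$ consists of the strings whose non-blank symbols can be arranged into at most $T$ rows. The set $X_2$ consists of the strings
\[
s(\mathbf r)=((r_1,u),\dots,(r_\ell,u))
\]
with $\sum_ir_i=\pm1$. Then $X$ is invariant under permutations of the coordinates, and a polynomial-size circuit verifies it. The witness is the arrangement into rows for $X_1$, and a fixed flag for $X_2$.

To sample $\nu_b$, choose $r_1,\dots,r_{\ell-1}$ independently and uniformly from $\{0,\dots,M-1\}$, and set $r_\ell=(-1)^b-\sum_{i<\ell}r_i$. Output $s(\mathbf r)$ with its coordinates permuted at random. The permutation is drawn within $\ell_1$ distance $2^{-T-2}$ of uniform, by reducing a long random integer modulo $\ell!$.

If $r_\ell$ is deleted, the distribution of the rest of $\mathbf r$ does not depend on $b$. If some $r_j$ with $j<\ell$ is deleted, then given the other entries, $r_\ell$ is uniform on an interval of $M$ integers, which moves by $2$ when $b$ changes. Hence
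\begin{equation}\label{eq:marg}
\text{on any $\ell-1$ coordinates, the two laws of $\mathbf r$ differ by at most $4/M$ in $\ell_1$ norm.}
\end{equation}
This gives (a).

For (c), let $F(\bot)=0$ and $F(r,v)=rf(v)$, with $f$ from Lemma~\ref{lem:forms}(b). The sum of $F$ over a row has modulus at most $R2^{-\sigma}\le1/T$. Its sum over $s(\mathbf r)$ is $\sum_ir_i$. We may take $\lambda=\lceil\log_2(\ell R)\rceil+\sigma+m+3$.

For (b), let $\bar p$ be the average of $p$ over all permutations of the coordinates. Then $|\bar p|\le1$ on $X$. For a tuple $s$, let $\hist(s)\in\bbR^{\Sigma\setminus\{\bot\}}$ count the occurrences of each non-blank symbol. We have $\bar p(s)=P(\hist(s))$ for a real polynomial $P$ of total degree at most $T$. Indeed, averaging the indicator of a pattern on $d$ coordinates gives a constant times a product of falling factorials of the symbol counts, of total degree $d$. The count of blanks is $\ell$ minus the other counts.

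Introduce a variable $x_\rho$ for each row $\rho$, and let
\[
Q(x)=P\Big(\sum_\rho x_\rho\hist(\rho)\Big).
\]
Any $T$ rows fit into $\ell$ coordinates. Therefore $|Q(x)|\le1$ for all non-negative integer vectors $x$ with $\|x\|_1\le T$. Claim~\ref{clm:newton} in the appendix then gives $|Q(x)|\le A$ for all real $x$ with $\|x\|_1\le B$.

Let $e_{(r,v)}$ denote the standard basis vectors of $\bbR^{\Sigma\setminus\{\bot\}}$. Fix $r$, and apply the linear map $v\mapsto e_{(r,v)}$ to the identity of Lemma~\ref{lem:forms}(a). The image of a form $\varphi=\sum_j\epsilon_jv_j$ is
\[
\sum_je_{(\epsilon_jr,v_j)}-\sum_{j:\,\epsilon_j=-1}\big(e_{(r,v_j)}+e_{(-r,v_j)}\big),
\]
a signed sum of at most five histograms of rows. So $e_{(r,u)}$ is a combination of such histograms with coefficients of $\ell_1$ norm at most $5\cdot2^{m+1}$. Adding $\ell$ of these combinations, we obtain
\[
|\bar p(s(\mathbf r))|\le A\qquad\text{for all }\mathbf r\in\{-R,\dots,R\}^\ell,
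\]
whether or not $s(\mathbf r)\in X$.

For $S\subseteq[\ell]$, let $\mathbf r^S$ be $\mathbf r$ with the entries in $S$ set to $0$. Since $\bar p$ has degree less than $\ell$,
\[
\sum_{S\subseteq[\ell]}(-1)^{|S|}\,\bar p(s(\mathbf r^S))=0.
\]
Thus $\bar p(s(\mathbf r))$ is a sum of fewer than $2^\ell$ functions, each bounded by $A$ and each ignoring some coordinate. By~\eqref{eq:marg}, its expectations for $b=0$ and $b=1$ differ by at most $2^{\ell}A\cdot4/M\le2^{-T-1}$. Each of them is within $2^{-T-2}$ of $\bbE_{\nu_b}p$, because the permutation is nearly uniform and $|p|\le1$ on $X$. This proves (b).
\end{proof}

The next lemma lets a function of low degree test membership in $X$, without letting it learn whether the string came from $X_1$ or from $X_2$.

\begin{lemma}\label{lem:zk}
Let $T,\lambda\ge1$ and $\ell=4T$, and let a circuit $W$ verify $X\subseteq\Sigma^\ell$. Put $w=2T^2(\lambda+1)$, $h=Tw$ and $N=22h$. In time $\poly(|W|,T,\lambda)$ one can construct a randomized circuit $\Enc$ that maps accepted pairs $(s,\wit)$ to $\Gamma^N$, where $\Gamma$ is the set of bit strings of some length, such that:
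\begin{enumerate}[(a)]
\item For every set $S$ of at most $h$ coordinates there is $I\subseteq[\ell]$ with $|I|\le T$ such that the law of $\Enc(s,\wit)_S$ depends only on $s_I$.
\item There are maps $D_1,\dots,D_\ell:\Gamma^N\to\Sigma$, each depending on $4w$ coordinates, and a function $\Test:\Gamma^N\to[0,1]$ of degree at most $44w$, with two properties. Every output $y$ of $\Enc(s,\wit)$ has $\Test(y)=1$ and $D_i(y)=s_i$ for all $i$. Every $y\in\Gamma^N$ with $(D_i(y))_i\notin X$ has $\Test(y)\le2^{-\lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a field $\bbF$ of characteristic $2$ with more than $6h$ elements, large enough that the symbols of $\Sigma$ can be read as field elements, linearly in their bits. Fix $H_0\subseteq H\subseteq\bbF\setminus\{0\}$ with $|H_0|=4w$ and $|H|=6h$.

We form a system of equations $Q_e(\xi)=0$ of degree at most $2$ over $\bbF$. It has a variable for each wire of $W$, including the inputs. Equations state that these variables lie in $\{0,1\}$, respect the gates, and give output $1$. There are further variables $a_{i,d}$ and $\xi_{(i,\alpha)}$, with equations
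\begin{equation}\label{eq:shares}
\xi_{(i,\alpha)}=s_i+\sum_{d=1}^wa_{i,d}\,\alpha^d\qquad(i\in[\ell],\ \alpha\in H_0).
\end{equation}
Here $s_i$ stands for the linear combination of input wires that represents the $i$-th symbol. We use $j$ to index variables, $e$ to index equations, and $\iota$ for either.

\emph{The encoding.} Given $(s,\wit)$, make the following choices with fresh randomness.
\begin{enumerate}[1.]
\item Choose the $a_{i,d}$ uniformly. This determines a solution $\xi$.
\item For each variable $j$, choose a uniform polynomial $g_j$ of degree at most $h$ with $g_j(0)=\xi_j$. For each equation $e$, set $g_e(x)=Q_e((g_j(x))_j)/x$. This is a polynomial of degree less than $2h$, since $Q_e(\xi)=0$.
\item For each $\iota$, choose a uniform symmetric polynomial $G_\iota(x,x')$, of degree at most $2h$ in each variable, with $G_\iota(x,0)=g_\iota(x)$.
\end{enumerate}
The coordinates of the output are indexed by $H\sqcup([\ell]\times H_0)$, which has $6h+16h=N$ elements. Coordinate $\alpha\in H$ holds the polynomials $G_\iota(\alpha,\cdot)$ for all $\iota$. Coordinate $j\in[\ell]\times H_0$ holds $g_j$. All are padded to a common length. Every choice is uniform on an affine space over $\bbF_2$, so it can be made exactly from random bits. Property (a) is Claim~\ref{clm:private} in the appendix.

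\emph{The decoders.} Ignoring the padding, any $y\in\Gamma^N$ gives polynomials $R^\alpha_\iota$ of degree at most $2h$ at each coordinate $\alpha\in H$, and a polynomial $\hat g_j$ of degree at most $h$ at each coordinate $j\in[\ell]\times H_0$. The map $D_i$ looks for a polynomial of degree at most $w$ that agrees with $\alpha\mapsto\hat g_{(i,\alpha)}(0)$ at all but at most $w$ points of $H_0$. There is at most one. If it exists and its constant term lies in $\Sigma$, then $D_i$ returns that term. Otherwise it returns a fixed symbol. On outputs of $\Enc(s,\wit)$, it returns $s_i$ by~\eqref{eq:shares}.

\emph{The test.} The \emph{conflict graph} of $y$ has the $N$ coordinates as its vertices, and has
\begin{itemize}
\item a loop at $\alpha\in H$ if $\alpha R^\alpha_e(0)\ne Q_e((R^\alpha_j(0))_j)$ for some $e$;
\item an edge between $\alpha,\alpha'\in H$ if $R^\alpha_\iota(\alpha')\ne R^{\alpha'}_\iota(\alpha)$ for some $\iota$;
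\item an edge between $\alpha\in H$ and $j\in[\ell]\times H_0$ if $R^\alpha_j(0)\ne\hat g_j(\alpha)$.
\end{itemize}
We count loops as edges. Choose a set $S$ by including each coordinate independently with probability $1/T$. Let $\Test(y)$ be the probability that $|S|>44w$ or $S$ contains no edge. For fixed $S$, this event either always holds or depends on at most $44w$ coordinates of $y$. So $\Test$ has degree at most $44w$. Outputs of $\Enc$ have no conflicts, so $\Test=1$ on them.

Suppose that $(D_i(y))_i\notin X$. By Claim~\ref{clm:sound} in the appendix, no set of at most $w$ vertices meets every edge. A maximal family of vertex-disjoint edges therefore has more than $w/2$ members. Each lies in $S$ with probability at least $T^{-2}$, independently of the others. Since $\bbE|S|=22w$, the Chernoff bound gives
\[
\Test(y)\le e^{-22w/3}+(1-T^{-2})^{w/2}\le2e^{-(\lambda+1)}\le2^{-\lambda}.\qedhere
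\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Fact~\ref{fc:exp}, we can replace $z$ with a succinct circuit of size $\poly(T)$ that has value $1$ exactly when $z\in\mathsf L$. Apply Lemma~\ref{lem:promise}, and then Lemma~\ref{lem:zk} with the resulting $X$ and $\lambda$. Let $\mu_b$ be the image of $\nu_b$ under $\Enc$. Part (i) follows from part (a) of the two lemmas.

If $z\in\mathsf L$, then Lemma~\ref{lem:promise}(b) and Fact~\ref{fc:dual} give measures on $X$ whose addition equalizes the marginals of $\nu_0$ and $\nu_1$ on any $T$ coordinates. Choose a witness for each point of $X$, and let $\Delta_0,\Delta_1$ be the images of these measures under $\Enc$. Lemma~\ref{lem:zk}(a) gives (ii).

If $z\notin\mathsf L$, take $F$ from Lemma~\ref{lem:promise}(c) and define
\[
p(y)=\Test(y)\sum_{i=1}^\ell F(D_i(y)).
\]
This has degree at most $48w$ and equals $(-1)^b$ on the support of $\mu_b$. If $(D_i(y))_i\in X$, the sum has modulus at most $1$. Otherwise it has modulus at most $2^\lambda$, while $\Test(y)\le2^{-\lambda}$. So $|p|\le1$ everywhere, which proves (iii).
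\end{proof}

\section{EXP-completeness of robust quantum minimum distance}\label{sec:hardness}
We now turn the distributions of Lemma~\ref{lem:main} into two codewords. Each symbol is stored in its own stabilizer block. One further block stores the randomness of the sampler. This last block is too large for a low-weight error to affect, so such an error sees only a classical mixture of symbols. We start with the upper bound.

\begin{lemma}\label{lem:upper}
$\RQD$ is in EXP.
\end{lemma}
\begin{proof}
It suffices to compute the maximum of $\dev_V(E)$ over $K=\{E\in\clE_t:\|E\|\le1\}$ within $1/10$. Compute the codewords by simulating the circuit. The set $K$ is convex and invariant under multiplication by phases. So, for each pair $i,j$, we must maximize a real linear functional over $K$. In the coordinates given by Pauli coefficients, $K$ contains the Euclidean ball of radius $2^{-n}$ about $0$ and lies in the unit ball. Approximate membership in $K$ is a singular value computation. The ellipsoid method~\cite{GLS88} therefore solves all these problems in time $2^{O(n)}$ times a polynomial in the size of the circuit.
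\end{proof}

\begin{theorem}\label{thm:main}
There are constants $c,\tau>0$ such that the following is EXP-hard under deterministic polynomial-time many-one reductions. Given an encoding circuit of size $\poly(n)$ for a code $V$ with one logical and $n$ physical qubits, distinguish between:
\begin{itemize}
\item \textsc{Yes}: there is a Hermitian $E\in\clE_{\lfloor n^{1-c}\rfloor}$ with $\|E\|\le1$ and $E\ket{\psi_b}=(-1)^b\ket{\psi_b}$ for $b=0,1$.
\item \textsc{No}: there is a code $V'$ with $\|V-V'\|\le2^{-n^c}$ and $\qdist(V')>\tau n$.
\end{itemize}
This holds even under the promise that $\dev_V(O)\le2^{-n^c}\|O\|$ for every operator $O$ acting on at most $\tau n$ qubits.
\end{theorem}
\begin{proof}
Fix an EXP-complete language $\mathsf L$. We map $z\notin\mathsf L$ to \textsc{Yes} and $z\in\mathsf L$ to \textsc{No}, which suffices because EXP is closed under complement. Apply Lemma~\ref{lem:main} with $T=\max\{|z|,T_0\}$, for any constant $T_0\ge4$. Combine the samplers into one circuit $(b,r)\mapsto y(b,r)$, with seed $r\in\{0,1\}^q$. Let $\beta=\poly(T)$ bound both the number of its wires and the length of a symbol. By padding symbols with zeros, which $p$ ignores, we may assume that $\Gamma=\{0,1\}^\beta$.

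Take registers $Y_1,\dots,Y_N$ of $\beta$ qubits each, and a register $Z$ of $2N\beta$ qubits. Applying Hadamard gates to the seed and running the sampler reversibly maps $\ket b$ to
\[
\ket{\phi_b}=2^{-q/2}\sum_r\ket{y(b,r)}_Y\ket{0,b,r,\text{other wires},0\cdots0}_Z.
\]
Encode each of the $N+1$ registers separately by Fact~\ref{fc:good}. Let $J$ be the resulting isometry and $\tilde U$ the product of the Clifford circuits that implements it. Our codewords are $\ket{\psi_b}=J\ket{\phi_b}$. The code has
\[
n=3CN\beta=66Ch\beta
\]
qubits. We set $\tau=1/(66C)$, so that $\tau n=h\beta$. The construction takes time $\poly(T)$, and $T\le n\le T^a$ for a constant $a$. With $c=1/(2a)$, we have $n^c\le\sqrt T\le T/2$.

\emph{Errors on few qubits.} Let $O$ act on a set of at most $h\beta$ qubits. This set has more than $\beta$ qubits in at most $h$ of the blocks that encode the $Y_i$. Let $S$ index those blocks. In every other block, including that of $Z$, the set has fewer qubits than the distance of the block. Expand $O$ in Pauli operators and apply the Knill--Laflamme condition in each of these other blocks. This gives $J^\dagger OJ=O'\otimes I$, where $O'$ acts on the registers $Y_S$ and $\|O'\|\le\|O\|$. Distinct pairs $(b,r)$ give orthogonal states of $Z$, so
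\begin{equation}\label{eq:local}
\bra{\psi_b}O\ket{\psi_{b'}}=\delta_{bb'}\;\bbE_{y\sim\mu_b}\bra{y_S}O'\ket{y_S}.
\end{equation}
By Lemma~\ref{lem:main}(i), $\dev_V(O)\le2^{-T}\|O\|$. Thus the additional promise always holds.

\emph{The case $z\in\mathsf L$.} Let $\theta\le2^{-T}$ be the common mass of $\Delta_0$ and $\Delta_1$, and define
\[
V'\ket b=\frac1{\sqrt{1+\theta}}\,J\Big(\ket{\phi_b}+\sum_y\sqrt{\Delta_b(y)}\,\ket y_Y\ket{1,b,y,0\cdots0}_Z\Big).
\]
All the basis states of $Z$ that occur in the two codewords are distinct. Hence $V'$ is an isometry, and~\eqref{eq:local} holds for it with $\mu_b$ replaced by $(\mu_b+\Delta_b)/(1+\theta)$. By Lemma~\ref{lem:main}(ii), these two distributions have the same marginal on $S$. So $V'$ detects every Pauli error of weight at most $h\beta$, that is, $\qdist(V')>\tau n$. The vectors $(V-V')\ket0$ and $(V-V')\ket1$ are orthogonal, which gives
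\[
\|V-V'\|^2=2-\frac2{\sqrt{1+\theta}}\le\theta.
\]
Therefore $\|V-V'\|\le2^{-T/2}\le2^{-n^c}$.

\emph{The case $z\notin\mathsf L$.} Take $p$ from Lemma~\ref{lem:main}(iii), and let
\[
E=\tilde U\Big(\sum_yp(y)\ket y\!\bra y_Y\otimes I\Big)\tilde U^\dagger,
\]
where the identity acts on $Z$ and on the ancillas of all the blocks. Then $E$ is Hermitian, $\|E\|\le1$, and $E\ket{\psi_b}=(-1)^b\ket{\psi_b}$. Since $\tilde U$ acts on each block separately, $E$ is a sum of operators that each act on at most $48w$ blocks of $C\beta$ qubits. Finally, $48wC\beta\le n/T\le n^{1-c}$.
\end{proof}

\begin{cor}\label{cor:main}
$\RQD$ is EXP-complete and $\NQD$ is EXP-hard, even for one logical qubit, and even with multiplicative gap $n^{c/2}$ or additive gap $\tau n/2$. There is a constant $c'>0$ such that none of these problems can be solved in deterministic time $O(2^{n^{c'}})$ on the circuits of Theorem~\ref{thm:main}.
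\end{cor}
\begin{proof}
Put $t=\lfloor n^{1-c}\rfloor$. In the \textsc{Yes} case of Theorem~\ref{thm:main}, $\dev_V(E)=2$. So $\qdist_{2/3}(V)\le t$, and by Claim~\ref{clm:basic}(i), every $V'$ with $\|V-V'\|<1/2$ has $\qdist(V')\le t$. In the \textsc{No} case, the same claim gives $\qdist_\eps(V)>\tau n$ for all $\eps\ge4\cdot2^{-n^c}$. By taking $T_0$ large, we may assume that $4\cdot2^{-n^c}\le1/10$, $n^{c/2}t\le\tau n$ and $t\le\tau n/2$. This proves hardness, and Lemma~\ref{lem:upper} gives completeness.

For the last statement, the time hierarchy theorem gives a language in EXP that cannot be decided in time $O(2^{|z|})$. Its reduction to our problem has $n\le|z|^{a'}$ for a constant $a'$ and all long $z$. Take $c'=1/a'$.
\end{proof}

Theorem~\ref{thm:intro} follows, with its constant taken to be $\min\{c,\tau\}/2$.

\subsection{Error correction and other notions of distance}\label{sec:other}
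The two cases of Theorem~\ref{thm:main} also differ operationally. Consider quantum operations, meaning completely positive trace non-increasing maps, that preserve the trace of code states. In the \textsc{Yes} case, the operation with Kraus operators $(I\pm E)/2\in\clE_{\lfloor n^{1-c}\rfloor}$ is of this kind. It measures the logical qubit, so no decoder can undo it. In the \textsc{No} case, the exact decoder of $V'$ corrects every such operation with Kraus operators in $\clE_{\lfloor\tau n/2\rfloor}$, up to error $O(2^{-n^c})$.

Two other versions of the problem lie in PSPACE, and so are not EXP-hard unless $\mathrm{PSPACE}=\mathrm{EXP}$. The first is the exact distance of the given circuit. For a Pauli operator $E$, each $\bra{\psi_i}E\ket{\psi_j}$ is a sum over computation paths that can be evaluated exactly in polynomial space, and we can try all $E,i,j$. The second keeps the tolerance but requires $E$ to act on a single set of $t$ qubits, as for erasures. For each set and each $i,j$, the largest violation is the trace norm of a partial trace of $\ket{\psi_j}\!\bra{\psi_i}-\delta_{ij}\ket{\psi_0}\!\bra{\psi_0}$, which can be approximated in polynomial space~\cite{Wat02}.

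The promise in Theorem~\ref{thm:main} says that all our codes pass this second test on $\tau n$ qubits with error $2^{-n^c}$. Thus, even for a very good approximate erasure code, it is EXP-hard to decide whether a small perturbation turns it into a good exact code.

\section{Conclusion}
We have shown that the robust minimum distance problem, which is NP-complete for stabilizer codes, is EXP-complete for codes given by general encoding circuits. Deciding whether such a code is close to an exact code of large distance is EXP-hard. Both results hold with a polynomial multiplicative gap and a linear additive gap. There is no corresponding jump between linear and non-linear classical codes.

Our proof has some limitations. The exponent $c$ is small, because the test in Lemma~\ref{lem:zk} has polynomial overhead, and we do not know whether the problem remains EXP-hard within a factor $n^{1-\eps}$. The test also relies on local checks that every codeword satisfies, so our codes are highly degenerate. The NP-hardness result of~\cite{KK23} survives a promise of non-degeneracy, and it would be interesting to know whether EXP-hardness does too. Finally, we have not placed $\NQD$ in EXP, since the set of exact codes is not convex.

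\appendix
\section*{Claims in the proofs of Lemmas~\ref{lem:promise} and~\ref{lem:zk}}

\begin{claim}\label{clm:newton}
Let $Q$ be a real polynomial of total degree at most $T$ in finitely many variables. Suppose that $|Q(x)|\le1$ for all non-negative integer vectors with $\|x\|_1\le T$. Then $|Q(x)|\le2(2B)^T$ for all $B\ge1$ and all real $x$ with $\|x\|_1\le B$.
\end{claim}
\begin{proof}
Newton's interpolation formula reads
\[
Q(x)=\sum_{\|\mathbf a\|_1\le T}\partial^{\mathbf a}Q(0)\prod_\rho\binom{x_\rho}{a_\rho},
\]
where $\mathbf a$ ranges over non-negative integer vectors and $\partial^{\mathbf a}$ is the iterated forward difference. The hypothesis gives $|\partial^{\mathbf a}Q(0)|\le2^{\|\mathbf a\|_1}$. Also, $\big|\binom{x_\rho}{a}\big|\le\binom{|x_\rho|+a-1}{a}$, which is the coefficient of $y^a$ in $(1-y)^{-|x_\rho|}$. So the absolute values of the products with $\|\mathbf a\|_1=d$ sum to at most the coefficient of $y^d$ in $(1-y)^{-B}$. That coefficient is $\prod_{i=1}^d(B+i-1)/i\le B^d$. Hence $|Q(x)|\le\sum_{d=0}^T(2B)^d\le2(2B)^T$.
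\end{proof}

\begin{claim}\label{clm:private}
The encoding in the proof of Lemma~\ref{lem:zk} has property (a).
\end{claim}
\begin{proof}
Let $S_1=S\cap H$ and $S_2=S\cap([\ell]\times H_0)$. We go through the three steps of the encoding in reverse order.

First, given $g_\iota$, the law of $(G_\iota(\alpha,\cdot))_{\alpha\in S_1}$ depends only on the values of $g_\iota$ on $S_1$. To see this, let $d$ be a polynomial of degree at most $2h$ that vanishes on $S_1$, and let $\pi(x)=\prod_{\alpha\in S_1}(1-x/\alpha)$. The polynomial
\[
d(x)\pi(x')+\pi(x)d(x')-d(0)\pi(x)\pi(x')
\]
is symmetric and has degree at most $2h$ in each variable. It equals $d(x)$ at $x'=0$ and vanishes for $x\in S_1$. Adding it is a bijection from the choices of $G_\iota$ for $g_\iota$ to those for $g_\iota+d$, and does not change the observed polynomials.

Next, $g_e(\alpha)=Q_e((g_j(\alpha))_j)/\alpha$. So the law of the output on $S$ is determined by the joint law of the polynomials $g_j$ for $j\in S_2$ and the values $g_j(\alpha)$ for $j\notin S_2$, $\alpha\in S_1$. Given $\xi$, these values are uniform and independent of each other and of those polynomials, because $|S_1|\le h$ and $0\notin S_1$. Hence, given $\xi$, the law of the output on $S$ depends only on $(\xi_j)_{j\in S_2}$.

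Finally, let $I$ be the set of $i$ for which $S_2$ contains more than $w$ points of $\{i\}\times H_0$. Then $|I|\le T$. By~\eqref{eq:shares}, the shares for different $i$ are independent. For $i\notin I$, the observed shares are uniform. For $i\in I$, their law depends only on $s_i$.
\end{proof}

\begin{claim}\label{clm:sound}
In the proof of Lemma~\ref{lem:zk}, if a set $K$ of at most $w$ vertices meets every edge of the conflict graph of $y$, then $(D_i(y))_i\in X$.
\end{claim}
\begin{proof}
There are no conflicts outside $K$, and $H'=H\setminus K$ has at least $5h$ elements. Choose $H''\subseteq H'$ of size $2h+1$. Let $\kappa_{\alpha'}$, for $\alpha'\in H''$, be the Lagrange coefficients that recover the value at $0$ of a polynomial of degree at most $2h$ from its values on $H''$. Put $\tilde g_\iota=\sum_{\alpha'\in H''}\kappa_{\alpha'}R^{\alpha'}_\iota$, a polynomial of degree at most $2h$. For every $\alpha\in H'$,
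\[
R^\alpha_\iota(0)=\sum_{\alpha'\in H''}\kappa_{\alpha'}R^\alpha_\iota(\alpha')=\sum_{\alpha'\in H''}\kappa_{\alpha'}R^{\alpha'}_\iota(\alpha)=\tilde g_\iota(\alpha).
\]
Since $H'$ has no loops, the polynomial $x\tilde g_e(x)-Q_e((\tilde g_j(x))_j)$ vanishes on $H'$. Its degree is at most $4h$, so it is zero. Setting $x=0$ shows that $\xi_j=\tilde g_j(0)$ solves the system. The input wires of this solution give a string $s\in X$.

If $j=(i,\alpha)$ is not in $K$, then $\hat g_j$ agrees with $\tilde g_j$ on $H'$. The two polynomials are then equal, and $\hat g_j(0)=\xi_j$. By~\eqref{eq:shares}, for each $i$ the values $\hat g_{(i,\alpha)}(0)$ agree, at all but at most $w$ points of $H_0$, with a polynomial of degree at most $w$ and constant term $s_i$. Thus $D_i(y)=s_i$.
\end{proof}

\end{document}
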